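\documentclass[letterpaper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\E}{\mathbb E}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{clm}[thm]{Claim}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\title{Sharp randomized query complexity bounds for learning graph partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Mukherjee showed that a deterministic algorithm needs $(k-1)n-\binom k2$ membership queries in the worst case to learn the $k$ components of a hidden $n$-vertex graph.
We extend their bound to an exact inequality for the whole distribution of the number of negative answers, valid for randomized algorithms that may err.
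When $k$ is known, we deduce that the randomized complexity per vertex is within $\min\{1/11,\,O(1/\log k)\}$ of $\frac{k+1}2-\frac1k$ as $n\to\infty$.
When $k$ is unknown, we prove that the zero-error randomized complexity is $\frac{k+1}2n-\frac{k(k+3)}4+O(k^3/n)$.
Finally, when the vertices choose their components independently, we show that trying the largest known class first minimizes the expected number of queries, for every $n$ and every distribution.
This proves a conjecture of Lutz, de Panafieu, Scott and Stein.
\end{abstract}

\section{Introduction}

\subsection{Background and Applications}

Let $G$ be a hidden graph on a known set $V$ of $n$ vertices.
A \emph{membership query} $\alpha(u,v)$ receives a positive answer if $u$ and $v$ are connected in $G$, and a negative answer otherwise.
The learner has to find the partition of $V$ into components.
Only this partition affects the answers, so the same problem arises whenever objects are grouped by pairwise comparison, as in entity resolution and the labeling of training data.

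Reyzin and Srivastava~\cite{RS} gave an algorithm with $O(nk)$ queries, where $k$ is the number of components.
Liu and Mukherjee~\cite{LM} proved that it is optimal among deterministic algorithms: the worst-case complexity is $(k-1)n-\binom k2$ if $k<n$ is known, and $kn-\binom{k+1}2$ if $k$ is unknown.
Later work treats faulty oracles~\cite{DMT} and algorithms with few rounds~\cite{BMS,CDS}.

For large $k$, randomization saves almost half of these queries.
DePavia, Medrano Mart\'in del Campo and Tani~\cite{DMT} showed that $\frac{k+1}2n-k$ queries suffice in expectation.
Lower bounds of order $nk$ hold for randomized algorithms as well \cite{KST,DKMR,MS}.
For three classes, Dvo\v r\'ak, Jel\'inek, Kr\'al', Kyn\v cl and Saks~\cite{DJKKS} found optimal deterministic and randomized strategies, the latter with about $5n/3$ queries.
For general $k$, we know of no earlier randomized lower bound that matches the upper bound in its leading constant, even as $k\to\infty$.

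Lutz, de Panafieu, Scott and Stein~\cite{LPSS} studied the average case.
They characterized the optimal algorithms for a uniformly random partition with an unrestricted number of parts.
They also considered vertices that choose their classes independently from a fixed distribution.
In that model they analyzed a natural greedy algorithm and conjectured that it is optimal.

\subsection{Our Results}

A deterministic algorithm is a finite decision tree whose leaves are labeled by partitions of $V$.
A randomized algorithm is a probability distribution on such trees.
It is \emph{always correct} if, for every partition of $V$, it outputs that partition with probability $1$.
We write $Q$ for the number of queries in a run, and $Q^+$ and $Q^-$ for the numbers of positive and negative answers.
All our upper bounds come from the following scheme.

\begin{algo}[Reyzin and Srivastava~\cite{RS}]\label{algo:RS}
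Take the vertices one at a time, keeping the partition of those already taken. For each new vertex $v$:
\begin{itemize}
\item Choose an order of the current classes.
\item Compare $v$ with one member of each class in that order. At the first positive answer, put $v$ in that class and move to the next vertex.
\item If no answer is positive, open a new class $\{v\}$.
\end{itemize}
\end{algo}

In the \emph{random version}, the order of the vertices and all orders of classes are uniform and independent.
In the \emph{largest-first version}, the order of the vertices is fixed, and the classes are tried in non-increasing order of current size, with any rule for ties.
If $k$ is known, a $k$-th comparison for a vertex can be omitted, since its answer must be positive.

\subsubsection{A known number of components}

The proof of the main theorem of~\cite{LM} bounds the maximum of $Q^-$.
Our first result gives the optimal bound on its entire distribution.

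\begin{thm}\label{thm:distribution}
Let $\chi\colon V\to[k]$ be uniformly random, and let the hidden partition consist of its $K$ nonempty color classes.
Let $U_1,\dots,U_n$ be uniform on $\{0,\dots,k-1\}$, and let $Z_i$ be uniform on $\{0,\dots,k-i\}$ for $i\in[k]$, independently of each other and of the run.
Then for every randomized algorithm and every $d$,
\[
\Pr\bigl[\text{the output is correct and }\ Q^-+Z_1+\dots+Z_K\le d\bigr]\le\Pr\bigl[U_1+\dots+U_n\le d\bigr].
\]
Both versions of Algorithm~\ref{algo:RS} attain equality for every $d$.
\end{thm}

Note that $Z_1+\dots+Z_K\le\binom k2$, and that the right side is less than $1$ at $d=(k-1)n-1$.
This single value of $d$ therefore gives the bound $(k-1)n-\binom k2$ of~\cite{LM} for algorithms that are correct on all graphs with at most $k$ components.
The other values lead to a lower bound for randomized algorithms, even those with a very small chance of success.
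For $k\ge3$, put
\[
\mu_k=\frac{k+1}2-\frac1k,
\qquad
\lambda_k=1+\frac{\frac{k-1}2\ln\frac{k-1}2+\frac{k-1}k\ln2}{\ln\frac{k+1}2}.
\]
If $k$ is known, then $\mu_kn$ queries suffice in expectation (Proposition~\ref{prop:upper}).

\begin{thm}\label{thm:known}
Let $n\ge k\ge3$ and $0<\delta\le1$, and let the hidden partition be uniform among those with exactly $k$ parts.
Every randomized algorithm, even one that knows $k$, satisfies
\[
\Pr\bigl[\text{the output is correct and }\ Q<(\lambda_k-\delta k)n-k^2\bigr]\le4\exp\bigl(k-\delta^2n/2\bigr).
\]
Moreover, $\lambda_3=\mu_3$, and for every $k\ge4$,
\begin{equation}\label{eq:gap}
\mu_k-\lambda_k\le\frac{1-\ln2}{\ln\frac{k+1}2}-\frac1k<\frac1{11}.
\end{equation}
\end{thm}

\begin{rmk}
Suppose $k=o(n)$ and take $\delta=(k/n)^{1/3}$.
Then $(1-o(1))\lambda_kn$ queries are needed in expectation by a zero-error algorithm, and in the worst case by any algorithm with constant success probability.
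If also $k\to\infty$, the zero-error complexity is thus $(\frac12+o(1))kn$.
For $k=3$ we recover the constant $5/3$ of~\cite{DJKKS}.
For fixed $k\ge4$ we do not determine the constant exactly. The table shows the remaining gap, in queries per vertex.
\end{rmk}

\begin{center}
\begin{tabular}{l|ccccc}
$k$&$3$&$4$&$5$&$10$&$100$\\\hline
deterministic \cite{LM}&$2$&$3$&$4$&$9$&$99$\\
randomized, upper bound $\mu_k$&$5/3$&$2.25$&$2.8$&$5.4$&$50.49$\\
randomized, lower bound $\lambda_k$&$5/3$&$2.231$&$2.766$&$5.336$&$50.42$
\end{tabular}
\end{center}

\subsubsection{An unknown number of components}

Let $R(n,k)$ be the least $q$ such that some always correct randomized algorithm makes at most $q$ queries in expectation on every $n$-vertex graph with exactly $k$ components.
This is the randomized counterpart of the quantity $kn-\binom{k+1}2$ in~\cite{LM}.
For fixed $k$, we determine it up to an additive error that tends to zero.

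\begin{thm}\label{thm:unknown}
For all $n\ge k\ge1$,
\[
0\le R(n,k)-\left(\frac{k+1}2\,n-\frac{k(k+3)}4\right)\le\frac{k^2(k-1)}{2(n+k)}.
\]
\end{thm}

\subsubsection{Independently chosen components}

Suppose that each vertex independently chooses class $i$ with probability $p_i$, where $p_1\ge\dots\ge p_k>0$.
The largest-first version of Algorithm~\ref{algo:RS}, called the \emph{clique algorithm} in~\cite{LPSS}, then makes $(1+o(1))\,n\sum_iip_i$ queries on average.
We prove the conjecture of~\cite{LPSS} that it is optimal, with no error term.

\begin{thm}\label{thm:independent}
For every $n$ and every $(p_1,\dots,p_k)$, the largest-first algorithm minimizes $\E Q$ among all always correct randomized algorithms, including those that know $(p_1,\dots,p_k)$.
It also minimizes $\E Q^-$ among all randomized algorithms that are correct on every partition with at most $k$ parts.
\end{thm}

Section~\ref{sec:random} develops the tools and proves Theorems~\ref{thm:distribution}, \ref{thm:known} and~\ref{thm:unknown}.
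Theorem~\ref{thm:independent} is proved in Section~\ref{sec:largest}, and Section~\ref{sec:conclusion} describes what remains open.

\section{Randomized algorithms and the membership query}\label{sec:random}

\subsection{Preliminaries}

In each lower bound the hidden partition has a fixed distribution.
We may therefore fix the random choices of the algorithm, prove the bound for the resulting tree, and average.
There are finitely many partitions, so almost every tree of a zero-error algorithm is correct on all the required inputs.

\subsubsection{Upper bounds for Algorithm~\ref{algo:RS}}

The following computation slightly sharpens the bound of~\cite{DMT}.

\begin{prop}\label{prop:upper}
On any partition with $k$ parts, the random version of Algorithm~\ref{algo:RS} satisfies
\[
\E Q\le\frac{k+1}2\,n-\frac{k(k+3)}4+\frac{k^2(k-1)}{2(n+k)}.
\]
If $k\ge3$ is known and $k$-th comparisons are omitted, then $\E Q\le\mu_kn$.
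\end{prop}

\begin{proof}
Let the parts have sizes $n_1,\dots,n_k$. There are exactly $n-k$ positive answers.
Fix $i<j$, and list the vertices of parts $i$ and $j$ in the order in which they are taken.
Let $\rho_{ij}$ be the length of the initial run of vertices from one part, so that
$\E\rho_{ij}=\frac{n_i}{n_j+1}+\frac{n_j}{n_i+1}$.
The first $\rho_{ij}$ vertices cause no query between these two parts, and the next vertex causes one.
Each later vertex causes one with probability $1/2$, and none otherwise.
Hence
\[
\E Q^-=\sum_{i<j}\left(1+\frac{n_i+n_j-1-\E\rho_{ij}}2\right)
=\frac12\left((k-1)n-\binom k2\right)+\binom k2-\frac12\sum_{i<j}\E\rho_{ij}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{i<j}\E\rho_{ij}=\sum_j\frac{n-n_j}{n_j+1}=(n+1)\sum_j\frac1{n_j+1}-k\ge\frac{(n+1)k^2}{n+k}-k.
\]
Substituting this and adding $n-k$ gives the first bound.

Now omit $k$-th comparisons.
The $k$ vertices that open a class cost $\binom k2\le k\mu_k$ queries in total.
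A vertex that joins one of $d$ current classes has expected cost $(d+1)/2\le\mu_k$ if $d<k$, and exactly $\mu_k$ if $d=k$.
\end{proof}

\subsubsection{The polynomial of a run}

Fix a deterministic algorithm $\mathcal A$, and let $\Pi$ be the set of partitions on which it is correct.
For $\pi\in\Pi$, define
\[
f_\pi(x)=\prod(x_u-x_v),
\]
where the product is over the queries $\alpha(u,v)$ answered negatively in the run on $\pi$.
Its degree is $Q^-(\pi)$.
This is the classical graph polynomial, as used by Alon and Tarsi~\cite{AT}.
We combine it with the standard triangular criterion for linear independence~\cite{BF}.

\begin{lem}\label{lem:triangular}
There is a total order on $\Pi$ with the following property.
If the level sets of $x\in\mathbb R^V$ form the partition $\pi'\in\Pi$, then $f_{\pi'}(x)\ne0$, and $f_\pi(x)=0$ for every $\pi>\pi'$.
\end{lem}

\begin{proof}
Distinct members of $\Pi$ reach distinct leaves.
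Order them lexicographically by their sequences of answers, with positive before negative.
Every factor of $f_{\pi'}$ involves two different parts of $\pi'$, so $f_{\pi'}(x)\neq0$.
If $\pi>\pi'$, the two runs diverge at a query $\alpha(u,v)$ that is negative for $\pi$ and positive for $\pi'$.
Then $x_u-x_v$ divides $f_\pi$ and vanishes at $x$.
\end{proof}

\subsubsection{Partitions with at most two parts}

The bound on uniquely colorable graphs used in~\cite{LM} is proved by looking at two classes at a time.
We do the same with algorithms.

\begin{fact}\label{fact:restrict}
Fix $S\subseteq V$ and a partition $\tau$ of $V\setminus S$.
A deterministic algorithm $\mathcal A$ on $V$ induces a deterministic algorithm on $S$ that is correct on $\pi$ whenever $\mathcal A$ is correct on $\pi\cup\tau$.
Its queries on $\pi$ are the queries inside $S$ that $\mathcal A$ makes on $\pi\cup\tau$.
\end{fact}

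Indeed, the answer to a query with an endpoint outside $S$ does not depend on $\pi$, so it can be supplied without the oracle.

For a set $S$ of size $m\ge1$ and an integer $0\le r\le m/2$, let $B(m,r)$ be the set of partitions of $S$ into at most two parts whose smaller part has size at most $r$.
Here the one-part partition has a smaller part of size $0$.
The next lemma uses the symmetrization of Minsky and Papert~\cite{MP} and a pairing of Cayley--Bacharach type.
For related dimension counts on symmetric subsets of the cube, see Bernasconi and Egidi~\cite{BE}.

\begin{lem}\label{lem:ball}
If a deterministic algorithm is correct on $B(m,r)$, then the average of $Q^-$ over $B(m,r)$ is at least $\min\{r,(m-1)/2\}$.
\end{lem}

\begin{proof}
Fix $v_0\in S$. Encode a partition by the vector $x\in\{0,1\}^S$ that is $0$ exactly on the part containing $v_0$.
Then $B(m,r)$ becomes the set $X$ of vectors with $x_{v_0}=0$ whose number of ones lies in
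\[
W=\{0,\dots,r\}\cup\{m-r,\dots,m-1\}.
\]
Put $D=|W|-1=\min\{2r,m-1\}$.

For a polynomial $f$, let $\bar f(s)$ be its average over the vectors in $\{0,1\}^S$ with $x_{v_0}=0$ and exactly $s$ ones.
A monomial containing $x_{v_0}$ has average $0$.
Any other monomial with $j$ distinct variables has average $\binom sj/\binom{m-1}j$.
So $\bar f$ is a polynomial in $s$ of degree at most $\deg f$.
Define
\[
\Lambda(f)=\sum_{s\in W}\frac{\bar f(s)}{\prod_{s'\in W\setminus\{s\}}(s-s')}.
\]
This is the coefficient of $s^D$ in the Lagrange interpolant of $\bar f$ on $W$.
Hence $\Lambda(f)=0$ whenever $\deg f<D$.
Also, $\Lambda(f)=\sum_{x\in X}w(x)f(x)$ for certain weights $w(x)$, all of them nonzero.

The square matrix $F=(f_\pi(x))_{\pi\in B(m,r),\,x\in X}$ is invertible by Lemma~\ref{lem:triangular}.
Therefore so is
\[
\bigl(\Lambda(f_\pi f_{\pi'})\bigr)_{\pi,\pi'}=F\operatorname{diag}(w)F^{\mathsf T}.
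\]
A nonzero term of its determinant gives a permutation $\sigma$ of $B(m,r)$ with $\Lambda(f_\pi f_{\sigma(\pi)})\neq0$ for every $\pi$.
Thus $Q^-(\pi)+Q^-(\sigma(\pi))\ge D$ for every $\pi$, and averaging proves the lemma.
\end{proof}

Finally, we need an observation from~\cite{LM} about positive answers.

\begin{fact}\label{fact:positive}
On a partition with $K$ parts, an always correct algorithm has $Q^+\ge n-K$.
\end{fact}

Indeed, the components of the graph of positively answered pairs form a partition consistent with every answer.
It reaches the same leaf as the hidden partition, so the two are equal.

\subsection{A known number of components}

\subsubsection{Proof of Theorem~\ref{thm:distribution}}

Fix a deterministic algorithm.
Let $\pi\in\Pi$ have $j\le k$ parts, with representatives $r_1,\dots,r_j$.
The colorings that induce $\pi$ correspond to the injections $\sigma\colon[j]\to[k]$, by $\sigma(i)=\chi(r_i)$.
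For such a $\sigma$, let
\[
A_i=\{1,\dots,\sigma(i)-1\}\setminus\{\sigma(1),\dots,\sigma(i-1)\},
\qquad z_i=|A_i|,
\qquad g_{\pi,\sigma}(x)=\prod_{i=1}^j\prod_{a\in A_i}(x_{r_i}-a).
\]
The map $\sigma\mapsto(z_1,\dots,z_j)$ is a bijection onto $\prod_{i=1}^j\{0,\dots,k-i\}$.
So, given $\pi$, the degree of $g_{\pi,\sigma}$ is distributed as $Z_1+\dots+Z_j$.
The left side of the theorem is therefore $k^{-n}$ times the number of pairs $(\pi,\sigma)$ with $\deg(f_\pi g_{\pi,\sigma})\le d$.

The polynomial $g_{\pi,\sigma}$ is nonzero at the coloring $(\pi,\sigma)$.
It vanishes at $(\pi,\sigma')$ whenever $\sigma'$ is lexicographically smaller than $\sigma$, because $\sigma'(i)\in A_i$ at the first index where they differ.
Order the pairs first by $\pi$, as in Lemma~\ref{lem:triangular}, and then by $\sigma$.
The values of the products $f_\pi g_{\pi,\sigma}$ at the corresponding colorings form a triangular matrix with nonzero diagonal.
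Hence these products are linearly independent as functions on $[k]^V$.

On $[k]^V$ we have $\prod_{a=1}^k(x_v-a)=0$ for each $v$.
So every polynomial of degree at most $d$ agrees there with a combination of monomials of degree at most $d$ whose exponents are all below $k$.
There are exactly $k^n\Pr[U_1+\dots+U_n\le d]$ such monomials, which proves the inequality.

For the equality, fix the random choices of Algorithm~\ref{algo:RS}, and let $r_i$ be the vertex that opens the $i$-th class.
When the $t$-th vertex is taken, list the colors already seen in the order in which their classes will be tried, and then the unseen colors in increasing order.
Let $u_t\in\{0,\dots,k-1\}$ be the position of the color of this vertex in the list.
The list depends only on earlier colors, so $u_1,\dots,u_n$ are independent and uniform.
If the vertex joins an existing class, it receives $u_t$ negative answers.
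If it opens the $i$-th class, it receives $i-1=u_t-z_i$.
Thus $Q^-+z_1+\dots+z_K=u_1+\dots+u_n$.
\hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:known}}

Theorem~\ref{thm:distribution} controls the negative answers. We account for the positive ones by a weighted count of leaves.

Fix a deterministic algorithm $\mathcal A$ and put $t=\delta^2n/2$.
We first run $\mathcal A$ on a uniform coloring $\chi\colon V\to[k]$, and condition on surjectivity at the end.
Call a query \emph{joining} if its endpoints lie in different components of the graph of all previously queried pairs.
(We believe that this distinction also underlies the three-class bound of~\cite{DJKKS}, and claim no novelty for it.)
Cyclically shifting the colors on one of these components preserves all earlier answers.
So, given the past, a joining query is positive with probability exactly $1/k$.

After $\mathcal A$ has given its output, ask further joining queries by a fixed rule until the graph of queried pairs is connected.
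Let $M$ be the number of these extra queries, which are not counted in $Q$ or $Q^-$.
There are now exactly $n-1$ joining queries.
The number $J$ of them with a negative answer is binomial with parameters $n-1$ and $1-1/k$.

Give weights to the edges of the decision tree of $\mathcal A$ as follows.
\begin{center}
\begin{tabular}{l|cc}
&positive&negative\\\hline
joining query&$1/k$&$(k-1)/k$\\
other query&$2/(k+1)$&$(k-1)/(k+1)$
\end{tabular}
\end{center}
The weight of a leaf is the product of the weights on its path, so the leaf weights sum to $1$.
Let $w$ be the weight of the leaf reached.

\begin{clm}\label{clm:events}
For each of the following inequalities, the probability that the output is correct and the inequality fails is at most $e^{-t}$:
\begin{itemize}
\item[(a)] $Q^-\ge\frac{k-1}2n-\binom k2-(k-1)\sqrt{nt/2}$;
\item[(b)] $J\ge\frac{k-1}k(n-1)-\sqrt{nt/2}$;
\item[(c)] $M\ln\frac k{k-1}\le t$;
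\item[(d)] $w\le e^t\,k!\,k^{-n}$.
\end{itemize}
\end{clm}

\begin{proof}
By Hoeffding's inequality~\cite{H}, a sum of at most $n$ independent variables with values in $[0,c]$ falls below its mean by $c\sqrt{nt/2}$ or more with probability at most $e^{-t}$.
This gives (b). Together with Theorem~\ref{thm:distribution} and $Z_1+\dots+Z_K\le\binom k2$, it also gives (a).

The leaf reached by $\mathcal A$ determines $M$.
If the output is correct, it predicts all $M$ extra answers.
Given the past, each prediction is right with probability at most $1-1/k$.
So at a leaf where (c) fails, the output is correct with conditional probability at most $(1-1/k)^M<e^{-t}$.

At most $e^{-t}k^n/k!$ leaves violate (d), and the output of each leaf is correct for at most $k!$ colorings.
\end{proof}

Suppose that (a)--(d) hold, and write $L=\ln\frac{k+1}2$.
The algorithm itself makes $n-1-M$ joining queries, of which some number $J_0\ge J-M$ are negative.
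Checking the four entries of the table gives
\begin{align*}
-\ln w&=LQ-Q^-\ln\tfrac{k-1}2+(n-1-M)\ln\tfrac{2k}{k+1}-J_0\ln2\\
&\le LQ-Q^-\ln\tfrac{k-1}2+(n-1)\ln\tfrac{2k}{k+1}-J\ln2+M\ln\tfrac{k+1}k.
\end{align*}
By (c), the last term is at most $t$.
By (d), we have $-\ln w\ge(n-1)\ln k-\ln((k-1)!)-t$.
Since $\ln k-\ln\frac{2k}{k+1}=L$, it follows that
\[
Q\ge n-1+\frac{\ln\frac{k-1}2}L\,Q^-+\frac{\ln2}L\,J-\frac{\ln((k-1)!)+2t}L.
\]
As $k\ge3$, the coefficients of $Q^-$ and $J$ lie in $[0,1]$, and $2/L\le3$.
The AM--GM inequality gives $(k-1)!\le(k/2)^{k-1}$, so $\ln((k-1)!)\le(k-1)L$.
Inserting (a) and (b), we obtain
\[
Q\ge\lambda_kn-\binom k2-(k+1)-k\sqrt{nt/2}-3t\ge\lambda_kn-k^2-\delta kn.
\]
The last step uses $k\sqrt{nt/2}=\delta kn/2$ and $3t\le\delta kn/2$.

By Claim~\ref{clm:events}, the event in the theorem thus has probability at most $4e^{-t}$ under a uniform coloring.
The coloring is surjective with probability at least $k!/k^k\ge e^{-k}$.
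Given surjectivity, its partition is uniform among those with $k$ parts.
This proves the probability bound.

It remains to compare the constants. Direct substitution gives $\lambda_3=\mu_3=5/3$.
In general,
\[
\frac k2\ln\frac{k+1}{k-1}=\sum_{i\ge0}\frac1{(2i+1)k^{2i}}\le1+\frac1{3(k^2-1)},
\]
and hence
\[
L\left(\frac{k+1}2-\lambda_k\right)
=\frac{k-1}k\left(\frac k2\ln\frac{k+1}{k-1}-\ln2\right)
\le\frac{k-1}k(1-\ln2)+\frac1{3k(k+1)}\le1-\ln2.
\]
This is the first inequality in~\eqref{eq:gap}.
Since $11(1-\ln2)<3.38$, the second follows if
$h(k)=\ln\frac{k+1}2-\frac{3.38\,k}{k+11}$ is positive for $k\ge4$.
We have $h(4)>0.916-0.902>0$.
Also $h'(k)=\frac1{k+1}-\frac{37.18}{(k+11)^2}>0$, because $(k+11)^2\ge40(k+1)$.
\hfill$\Box$

\subsection{An unknown number of components}

\subsubsection{Proof of Theorem~\ref{thm:unknown}}

The upper bound is Proposition~\ref{prop:upper}.
For the lower bound, fix an always correct deterministic algorithm, and let $\chi\colon V\to[k]$ be a uniform surjection.
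Let $Q^-_{ij}$ be the number of queries between colors $i$ and $j$, so that $Q^-=\sum_{i<j}Q^-_{ij}$.

Condition on $S=\chi^{-1}(\{i,j\})$ and on the colors outside $S$, and let $m=|S|$.
The partition of $S$ is uniform among those with exactly two parts.
The algorithm given by Fact~\ref{fact:restrict} is correct on all of $B(m,\lfloor m/2\rfloor)$.
By Lemma~\ref{lem:ball}, it receives at least $(m-1)/2$ negative answers on average over that set.
The one-part partition gives no negative answers, so removing it cannot lower the average.
Therefore
\[
\E Q^-\ge\sum_{i<j}\frac{\E|\chi^{-1}(\{i,j\})|-1}2=\frac12\left((k-1)n-\binom k2\right).
\]
Adding $Q^+\ge n-k$ from Fact~\ref{fact:positive} gives $\E Q\ge\frac{k+1}2n-\frac{k(k+3)}4$.
\hfill$\Box$

\section{The largest-first algorithm}\label{sec:largest}

We show that the largest-first algorithm attains equality in Lemma~\ref{lem:ball} for all pairs of classes and all $r$ at once.

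\subsection{Proof of Theorem~\ref{thm:independent}}

Let $\chi(v)$ be the class chosen by $v$, and define $Q^-_{ij}$ as above.
Fix $i<j$, and condition on $S=\chi^{-1}(\{i,j\})$ and on the values of $\chi$ outside $S$.
We may assume that $m=|S|\ge1$, since otherwise $Q^-_{ij}=0$ for every algorithm.

\subsubsection{The lower bound}

Put $\xi=p_i/(p_i+p_j)$.
A partition of $S$ into at most two parts, with a smaller part of size $b$, arises from exactly two colorings of $S$.
Its conditional probability is
\[
\xi^b(1-\xi)^{m-b}+\xi^{m-b}(1-\xi)^b
=2\bigl(\xi(1-\xi)\bigr)^{m/2}\cosh\left(\Bigl(\frac m2-b\Bigr)\ln\frac\xi{1-\xi}\right),
\]
which is non-increasing for $0\le b\le m/2$.
The distribution of the partition of $S$ is therefore a convex combination of the uniform distributions on the nested sets $B(m,r)$.
Let $\theta_0,\dots,\theta_{\lfloor m/2\rfloor}$ be the coefficients.
By Fact~\ref{fact:restrict} and Lemma~\ref{lem:ball}, every algorithm that is correct on all partitions with at most $k$ parts satisfies
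\begin{equation}\label{eq:mixture}
\E\bigl[Q^-_{ij}\bigm|S,\ \chi|_{V\setminus S}\bigr]\ge\sum_r\theta_r\min\Bigl\{r,\frac{m-1}2\Bigr\}.
\end{equation}

\subsubsection{Equality for the largest-first algorithm}

Fix any random choices used to break ties, and let $s_1,\dots,s_m$ be the vertices of $S$ in the order in which they are taken.
Given a partition of $\{s_1,\dots,s_t\}$ into at most two parts, define its \emph{cost} as the number of negative answers inside $S$ received by the time $s_t$ has been placed.
This is well defined, because the classes outside $S$ are fixed and later vertices have not been queried.

For $t\ge2$, each such partition of $\{s_1,\dots,s_{t-1}\}$ has two extensions to $s_t$.
The \emph{favored} extension adds $s_t$ to the first class inside $S$ that the algorithm tries, which is a largest one.
It leaves the cost unchanged.
The other extension raises the cost by exactly $1$.
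This includes the case where there was only one class and $s_t$ opens the second.

\begin{clm}\label{clm:equality}
For $1\le t\le m$ and $0\le r\le t/2$, the average cost over $B(t,r)$ is $\min\{r,(t-1)/2\}$.
\end{clm}

\begin{proof}
If $r=0$, the only partition has cost $0$.
If $2r\ge t-1$, then $B(t,r)$ contains all partitions with at most two parts.
Each of the $t-1$ steps is then favored for exactly half of them, and the average cost is $(t-1)/2$.

For $0<2r<t-1$, we use induction on $t$.
The restriction of a member of $B(t,r)$ to the first $t-1$ vertices has a smaller part of size $b\le r$, and $2b\le t-2$.
The favored extension keeps this size equal to $b$, while the other extension raises it to $b+1$.
So $B(t,r)$ is the disjoint union of the favored extensions of $B(t-1,r)$ and the other extensions of $B(t-1,r-1)$.
By induction, these two sets have average costs $r$ and $(r-1)+1=r$.
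\end{proof}

By Claim~\ref{clm:equality} with $t=m$, the largest-first algorithm attains equality in~\eqref{eq:mixture}.
The right side of~\eqref{eq:mixture} does not depend on the algorithm.
Averaging over the conditioning and summing over $i<j$, we conclude that the largest-first algorithm minimizes $\E Q^-$.

On a partition with $K$ parts, it also receives exactly $n-K$ positive answers.
By Fact~\ref{fact:positive}, no always correct algorithm receives fewer.
Hence it minimizes $\E Q$ among those algorithms.
\hfill$\Box$

\section{Conclusion and future work}\label{sec:conclusion}

We found the optimal distribution of the number of negative answers under a uniform coloring, the zero-error randomized complexity for unknown $k$ up to $O(k^3/n)$, and an exactly optimal algorithm for independently chosen components.

For known $k\ge4$, the cost per vertex lies between $\lambda_k$ and $\mu_k$, and we have not closed this gap.
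The difficulty is that Fact~\ref{fact:positive} fails when $k$ is known, since a vertex can then be placed by elimination.
Under a uniform coloring, Algorithm~\ref{algo:RS} saves about $n/k$ positive answers in this way.
We conjecture that any further saving must be paid for in negative answers, so that the zero-error complexity is $(\mu_k+o(1))n$ for every fixed $k\ge4$.

\end{document}
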